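\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}

\title{A Short Impossibility Proof for\\ Deterministic Truthful Envy-Free Chore Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisible chore must be allocated in full among agents with private, piecewise-constant cost densities. Sanpui showed that no deterministic mechanism with connected pieces is both truthful and envy-free, even for two hungry agents, that is, agents with strictly positive densities. We prove this in a few lines, using one fixed instance and a single misreport. In the same model, we give two further short proofs. One extends the theorem to every number $n\ge2$ of hungry agents. The other recovers the known impossibility for two hungry agents whose pieces need not be connected.
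\end{abstract}

\section{Introduction}

In cake cutting, agents share a divisible good whose parts they value differently. In chore cutting the resource is a burden, and all of it has to be taken by someone. In both problems, an allocation is \emph{envy-free} when nobody would rather have another agent's piece. Two agents can always reach such an allocation with one cut: the first halves the resource by his own measure, and the second chooses a side.

The first agent may, however, do better by cutting elsewhere. Chen, Lai, Parkes and Procaccia \cite{CLPP} asked whether a deterministic cake mechanism can be envy-free and remove every incentive to lie, when agents report piecewise-constant densities. Sanpui \cite{San} studied the corresponding problem for chores under additional constraints. His main result gives a negative answer to the following question.

\medskip
\noindent\emph{Can a deterministic, truthful and envy-free mechanism divide a whole chore into connected pieces, at least for two agents with strictly positive piecewise-constant densities?}
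\medskip

\noindent Our aim is to reach that answer as directly as possible.

\subsection{Our Results}

All our results concern deterministic mechanisms that allocate the entire chore. Every density we use, true or misreported, is piecewise constant and strictly positive.

Theorem~\ref{thm:main} is the impossibility for two agents and connected pieces \cite[Theorems 1 and 2]{San}. Envy-freeness confines the cut to the interval between the two agents' medians. Each agent can therefore pull the cut towards his own end of the chore by reporting a median near the other's, and no position of the cut deters both. The proof starts from a fixed instance and picks one of two mirror-image lies. Thus each mechanism is refuted by its outputs on two instances and one application of truthfulness, which is the least a violation of truthfulness can involve. We never have to determine an output exactly.

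The remaining two results are supplements, and Theorem~\ref{thm:main} does not depend on them. Theorem~\ref{thm:many} treats connected pieces for every $n\ge2$. Theorem~\ref{thm:free} treats two agents without the connected piece assumption. It therefore also covers the two-agent results on non-wasteful and dictatorial mechanisms \cite[Theorems 3 and 4]{San}. None of the proofs invokes an outside result.

\subsection{Related Work}

When two agents share the entire resource, exchanging their pieces converts a chore mechanism into a cake mechanism and back, as observed by Bei, Huzhang and Suksompong \cite{BHS}. We therefore compare with proofs for both problems.

Bei et al.\ \cite{BCHTW} proved the impossibility for connected pieces of cake. Short proofs that apply to chores appear in \cite[Theorem 4 and Corollary 1]{BHS} and \cite[Theorem 1]{San}. The latter also uses two instances. Both rely on densities that vanish on part of the resource, so they do not cover hungry agents. The following proofs do.
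\begin{itemize}
\item Menon and Larson \cite[Proposition 5]{ML} use a chain of three instances and two applications of truthfulness. Their construction has five auxiliary parameters and also excludes approximate versions of the axioms.
\item Bu, Song and Tao \cite[Theorem 1]{BST} use six instances. Their theorem, first proved by Tao, needs no connectedness and allows cake to be discarded. It implies our Theorem~\ref{thm:free}.
\item Sanpui \cite[Theorem 2]{San} uses chore versions of the first three of those six instances. Two propositions determine what the agents receive in the second and third.
\item Bhattacharya and Khare \cite[Theorem 1]{BK} use five instances and four applications of truthfulness. They show that three distinct medians already force the impossibility, and that two do not.
\end{itemize}
Each of these four proofs begins with identical reports and uses truthfulness to carry information about that allocation to further instances. Our proof of Theorem~\ref{thm:main} has no such stage. We do not claim the refinements just mentioned: approximate axioms, discarded cake, or only three medians.

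The closest work is \cite{BK}. The elementary description of envy-free cuts by medians is their Proposition~2, and our two-step densities appear, up to scaling, in their Corollary~1. The saving comes from using a fourth median, which lets us avoid equal reports altogether. The underlying idea, that each of two parties can capture most of the gains from trade by lying, goes back to Hurwicz's argument for exchange economies \cite{Hur}.

The proofs of Theorems~\ref{thm:many} and~\ref{thm:free} are adapted from earlier ones. The first uses $n$-agent versions of the three instances common to \cite{BST} and \cite{San}. The second follows the plan of \cite{BST}, but drops one instance and the small parameter, and replaces the exact determination of two other allocations by inequalities.

\section{Preliminaries}

The chore is an interval $I$, whose length we rescale as convenient. A \emph{piece} is a finite union of subintervals of $I$, and $|X|$ denotes the length of a piece $X$. We identify pieces that differ in finitely many points. Each agent $i\in\{1,\dots,n\}$ has a non-negative piecewise-constant density $f_i$ on $I$, and is \emph{hungry} if $f_i$ is positive everywhere. For any density $f$, we write
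\[
f(X)=\int_X f(x)\,dx
\]
for the cost of $X$. Agents prefer lower cost. The constant density $1$ is denoted by $u$.

An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of the whole of $I$ into pieces. A deterministic \emph{mechanism} $\M$ assigns an allocation to each \emph{instance} $F=(f_1,\dots,f_n)$, and $\M_i(F)$ denotes the piece of agent $i$.

\begin{definition}
A mechanism $\M$ satisfies
\begin{itemize}
\item \emph{envy-freeness}, if $f_i(\M_i(F))\le f_i(\M_j(F))$ for all $F$, $i$ and $j$;
\item \emph{truthfulness}, if $f_i(\M_i(F))\le f_i(\M_i(F'))$ whenever $F'$ differs from $F$ only in the report of agent $i$;
\item the \emph{connected piece assumption}, if every $\M_i(F)$ is an interval.
\end{itemize}
\end{definition}

Summing the envy-freeness inequalities over $j$ gives \emph{proportionality}: $f_i(\M_i(F))\le f_i(I)/n$.

A mechanism \emph{for hungry agents} need only be defined, and satisfy these properties, on positive densities. An impossibility for hungry agents implies the same impossibility for arbitrary piecewise-constant densities, by restriction.

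\section{Impossibility Results}

\begin{theorem}\label{thm:main}
For two hungry agents with piecewise-constant densities, no deterministic mechanism that allocates the entire chore in connected pieces is both truthful and envy-free.
\end{theorem}

\begin{proof}
Take an envy-free mechanism with connected pieces on $I=[0,5]$. For $t\in\{1,2,3,4\}$, let $g_t$ equal $5-t$ on $[0,t]$ and $t$ on $(t,5]$. This density is positive and has \emph{median} $t$: the two sides of $t$ have equal cost.

If the chore is cut at $c$, envy-freeness requires the holder of $[0,c]$ to have median at least $c$, and the holder of $[c,5]$ to have median at most $c$. So when the reported medians differ, \emph{the agent with the larger median gets the left piece, and the cut lies between the medians}.

Let the true densities be $(g_4,g_1)$. Then agent 1 gets $[0,c]$ and agent 2 gets $[c,5]$ for some $c$.
\begin{itemize}
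\item If $c>2$, agent 1 reports $g_2$ and gets $[0,c']$ with $c'\le2<c$.
\item If $c\le2$, agent 2 reports $g_3$ and gets $[c',5]$ with $c'\ge3>c$.
\end{itemize}
In either case a hungry agent obtains a strictly shorter subinterval of his piece by lying, so the mechanism is not truthful.
\end{proof}

\begin{theorem}\label{thm:many}
Let $n\ge2$. For $n$ hungry agents with piecewise-constant densities, no deterministic mechanism that allocates the entire chore in connected pieces is both truthful and envy-free.
\end{theorem}

\begin{proof}
Suppose that such a mechanism exists, and let $I=[0,n]$.

\medskip\noindent\textbf{Instance 1:} $(u,\dots,u)$.
By envy-freeness, every piece has length $1$. Rename the agents so that agent $n$ gets $J=[n-1,n]$. Let $g$ equal $1$ on $J$ and $2$ elsewhere.

\medskip\noindent\textbf{Instance 2:} $(u,\dots,u,g)$.
Agent $n$ could obtain $J$ by reporting $u$. So his piece has cost at most $1$, and hence length at most $1$. The other pieces have length at most $1$ by proportionality. The lengths sum to $n$, so they all equal $1$.

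\medskip\noindent\textbf{Instance 3:} as Instance 2, but agent 1 reports $u+g$.
Let $X$ and $Y$ be the pieces of agents $1$ and $n$. We have $|X|\ge1$, since otherwise agent 1 would gain from this report in Instance 2. Neither of the two agents envies the other, so
\[
|X|+g(X)\le |Y|+g(Y)\le |Y|+g(X).
\]
Thus $X$ and $Y$ are disjoint intervals of length at least $1$. Whichever is further left lies in $[0,n-1]$, and so costs at least $2$ under $g$ and at least $3$ under $u+g$. The proportional shares for these densities are $2-\frac1n$ and $3-\frac1n$. The holder of that piece therefore exceeds his share, a contradiction.
\end{proof}

\begin{theorem}\label{thm:free}
For two hungry agents with piecewise-constant densities, no deterministic mechanism that allocates the entire chore is both truthful and envy-free, even if pieces may be disconnected.
\end{theorem}

\begin{proof}
Suppose that $\M$ is such a mechanism, and let $I=[0,2]$. We keep track of agent 2's piece only. Agent 1 receives its complement, so he wants agent 2's piece to be as costly as possible, measured by agent 1's own density.

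\medskip\noindent\textbf{Instance 1:} $(u,u)$.
Put $A=\M_2(u,u)$ and $B=I\setminus A$. Envy-freeness gives $|A|=|B|=1$. Define
\[
e=\begin{cases}3&\text{on }A,\\4&\text{on }B,\end{cases}
\qquad\qquad
g=\begin{cases}1&\text{on }A,\\2&\text{on }B.\end{cases}
\]

\medskip\noindent\textbf{Instance 2:} $(e,g)$.
Put $C=\M_2(e,g)$, $P=C\cap A$, $p=|P|$ and $q=|C\cap B|$. Agent 1 has no envy, so
\begin{equation}\label{eq:pq}
3p+4q=e(C)\ge\tfrac12e(I)=\tfrac72.
\end{equation}
With $\mathbf 1_P$ the indicator function of $P$, define
\[
f=g+3\cdot\mathbf 1_P,\qquad h=f+3g.
\]
Then $h\le7$ on $A$, $h=8$ on $B$, and $h(I)=12+3p$.

\medskip\noindent\textbf{Instance 3:} $(u,h)$.
Put $X=\M_2(u,h)$. Agent 1 has no envy, so $|X|\ge1=|A|$, that is, $|X\setminus A|\ge|A\setminus X|$. Agent 2 could obtain $A$ by reporting $u$, so $h(X)\le h(A)$, which gives $8|X\setminus A|\le7|A\setminus X|$. Both lengths are therefore zero, and $\M_2(u,h)=A$.

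\medskip\noindent\textbf{Instance 4:} $(f,g)$.
Put $D=\M_2(f,g)$. Agent 1 could report $e$, so
\[
g(D)+3p\ge f(D)\ge f(C)=g(C)+3p.
\]
Hence $g(D)\ge g(C)=p+2q$.

\medskip\noindent\textbf{Instance 5:} $(f,h)$.
Put $E=\M_2(f,h)$. Agent 1 could report $u$, so $f(E)\ge f(A)=1+3p$. In Instance 4 agent 2 could report $h$, so $g(E)\ge g(D)\ge p+2q$. Together with \eqref{eq:pq}, these bounds give
\[
h(E)=f(E)+3g(E)\ge1+6p+6q=1+\tfrac32p+\tfrac32(3p+4q)\ge\tfrac{25}4+\tfrac32p.
\]
This exceeds $\frac12h(I)=6+\frac32p$. So agent 2 envies agent 1 in Instance 5, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BCHTW}
X. Bei, N. Chen, G. Huzhang, B. Tao and J. Wu.
Cake cutting: envy and truth.
In \emph{Proceedings of IJCAI}, 2017.

\bibitem{BHS}
X. Bei, G. Huzhang and W. Suksompong.
Truthful fair division without free disposal.
\emph{Social Choice and Welfare}, 55:523--545, 2020. Numbering as in arXiv:1804.06923.

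\bibitem{BK}
M. Bhattacharya and O. Khare.
Envy-free, efficient and strategy-proof division of a heterogeneous good between two agents.
arXiv:2606.06059, 2026.

\bibitem{BST}
X. Bu, J. Song and B. Tao.
On existence of truthful fair cake cutting mechanisms.
\emph{Artificial Intelligence}, 319:103904, 2023. Preliminary version by B. Tao in \emph{Proceedings of EC}, 2022. Numbering as in arXiv:2104.07387.

\bibitem{CLPP}
Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia.
Truth, justice, and cake cutting.
\emph{Games and Economic Behavior}, 77:284--297, 2013.

\bibitem{Hur}
L. Hurwicz.
On informationally decentralized systems.
In C. B. McGuire and R. Radner, editors, \emph{Decision and Organization}. North-Holland, 1972.

\bibitem{ML}
V. Menon and K. Larson.
Deterministic, strategyproof, and fair cake cutting.
In \emph{Proceedings of IJCAI}, 2017. Numbering as in arXiv:1705.06306.

\bibitem{San}
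M. A. Sanpui.
Chore cutting: envy and truth.
arXiv:2301.09306, 2023.

\end{thebibliography}

\end{document}
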